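# Truncated Picard maps for Random Walk Metropolis: a sharp threshold at $d^{3/4}$ processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Picard algorithm of Grazzi and Zanella simulates Random Walk Metropolis on $\mathbb R^d$ exactly, with a speedup of order $d^{1/2}$. We study the recursion stopped after $O(\log\log d)$ iterations on blocks of $K$ steps, with its wrong accept–reject decisions left in place. The target is smooth and strongly log-concave, with fixed condition number, and satisfies two trace bounds on the third and fourth derivatives of its potential. For $d^{1/2}\le K\le d$ and a Gaussian start at the mode, we prove that after one mixing time the error is at most of order $K^2/d^{3/2}+(K/d)^{1/2}$, up to logarithms, in both total variation and Wasserstein distance. Hence, up to logarithms, the speedup stays linear and the total variation error vanishes for as many as $d^{3/4}$ processors. The exponent $3/4$ is sharp for this algorithm, already for the standard Gaussian. With at most $d$ processors, polylogarithmically many parallel iterations give any fixed relative Wasserstein accuracy. This last statement also holds for the Approximate Online Picard algorithm.

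## 1. Introduction

### 1.1. Zeroth-order sampling and Picard maps

Suppose that a density $\pi\propto e^{-V}$ on $\mathbb R^d$ is available only through values of $V$. When $V$ is smooth and strongly convex, Random Walk Metropolis (RWM) mixes in $\mathcal O(d)$ steps (Andrieu et al., 2024). Throughout, $\mathcal O$ hides constants and powers of $\log d$. With $K$ processors evaluating $V$ simultaneously, one hopes to obtain a sample in $\mathcal O(d/K)$ parallel iterations.

Grazzi & Zanella (2025) achieved this for $K$ up to order $d^{1/2}$. They guess the accept–reject decisions of $K$ steps, recompute them in parallel, and keep the steps that precede the first wrong guess. That guess arrives after about $d^{1/2}$ steps. They also proposed tolerating a fraction of wrong decisions. Their experiments showed much larger speedups, an inflated variance, and apparent convergence in $\mathcal O(1)$ iterations with $\mathcal O(d)$ processors. They left the bias and the round complexity open.

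We determine the price of the wrong decisions for the simplest such scheme. Between $d^{1/2}$ and $d^{3/4}$ processors their number grows polynomially in $d$, yet they are asymptotically undetectable from the output sample.

### 1.2. Parallel and approximate sampling

Multiproposal schemes with random walk proposals gain only polylogarithmic factors on log-concave targets (Pozza & Zanella, 2024). Gradient-based samplers run on random subspaces gain a power of $K$ (Pozza & Zanella, 2026).

One may also emulate each gradient by $d+1$ evaluations. The method of Anari et al. (2024) then takes $\mathcal O(1)$ iterations on $\mathcal O(d^{3/2})$ processors, and that of Chen et al. (2026) costs $\mathcal O(d^{6/5})$ evaluations. That of OpenAI (2026), for condition number two and constant accuracy, costs $C_\varepsilon d^{1+\varepsilon}$ for every $\varepsilon>0$. These three results need less smoothness than ours. None of the bounds in this subsection gives $\mathcal O(d/K)$ iterations for $K$ polynomially larger than $d^{1/2}$.

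Perturbation theory for Markov chains (Alquier et al., 2016; Rudolf & Schweizer, 2018) bounds the bias by a one-step error times a mixing time. In total variation this calls for an error rate below $1/d$. The rates covered here are almost $d^{-1/4}$.

### 1.3. Structure of the paper and main results

Section 2 defines the algorithm. Section 3 contains the bias bound (Theorem 1), the resulting round complexity (Corollary 1), a matching lower bound (Theorem 2) and the three estimates behind the exponent. Section 4 gives a cruder bound for the adaptive rule of Grazzi & Zanella (2025). Section 5 lists what remains open. The proofs are in the appendix.

## 2. Sampling with truncated Picard maps

Write
$$\delta(x,z)=V(x+z)-V(x),\qquad a(x,z)=\exp\{-\delta(x,z)_+\}.$$
Let $W_t=(Z_t,U_t)$ be i.i.d., with $Z_t\sim\nu=\mathcal N(0,\sigma^2I_d)$ independent of $U_t\sim\mathrm{Unif}([0,1])$. The RWM chain is
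$$X_{t+1}=X_t+B(X_t,W_t)Z_t,\qquad B(x,W_t)=\mathbf 1\{U_t\le a(x,Z_t)\}.$$
On a block of $K$ steps started at $x_0$, the Picard iterates are $X^{(0)}_t=x_0$ and
$$X^{(j)}_t=x_0+\sum_{s<t}b^{(j)}_sZ_s,\qquad b^{(j)}_s=B(X_s^{(j-1)},W_s),\qquad 0\le t\le K. \tag{1}$$
Passing from $j-1$ to $j$ is one *parallel iteration*, in which each of $K$ processors evaluates $V$ at most twice.

**Algorithm 1 (Truncated Picard).** Input: $K,J,N\in\mathbb N$ and $Y_0$. For $i=1,\dots,N$:

1. Set $x_0=Y_{(i-1)K}$ and draw fresh $W_0,\dots,W_{K-1}$.
2. Compute $X^{(1)},\dots,X^{(J)}$ by (1).
3. Set $Y_{(i-1)K+t}=X^{(J)}_t$ for $1\le t\le K$.

Output $Y_n$, where $n=NK$.

The algorithm uses $nJ/K$ parallel iterations and never tests for convergence. Decision $s$ of a block is *wrong* if $b_s^{(J)}\ne B(X^{(J)}_s,W_s)$.

## 3. Complexity results under log-concavity

### 3.1. Assumptions on the target and the algorithm

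Let $\Delta$ denote the Laplacian.

**Assumption 1.** $V$ is $C^4$ and, for some $0<m\le L$ and $\gamma\ge0$,
$$mI_d\preccurlyeq\nabla^2V\preccurlyeq LI_d,\qquad \|\nabla\Delta V\|\le\gamma L^{3/2}d^{1/2},\qquad|\Delta^2V|\le\gamma L^2d .$$
We write $\kappa=L/m$ and denote the minimizer of $V$ by $x^\star$.

The bound on $\nabla\Delta V$ follows from the Hessian-Lipschitz condition of Grazzi & Zanella (2025) by taking traces. The bound on $\Delta^2V$ is an additional requirement.

For example, let $V(x)=\|x\|^2/2+\sum_{i\le p}\phi_i(\langle u_i,x\rangle)$, with convex $\phi_i$ whose derivatives of orders two to four are uniformly bounded. Then $\nabla\Delta V=\sum_i\phi_i'''\|u_i\|^2u_i$ and $\Delta^2V=\sum_i\phi_i''''\|u_i\|^4$. So $\gamma$ and $\kappa$ are bounded whenever $p/d$ and the operator norm of $(u_1,\dots,u_p)$ are. This covers product targets, and logistic regression with sample size proportional to $d$.

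**Assumption 2.** The stepsize is $\sigma=(Ld)^{-1/2}$, and $X_0,Y_0\sim\mathcal N(x^\star,L^{-1}I_d)$.

Under these assumptions, Andrieu et al. (2024, Theorem 49 and Remark 50) give an absolute constant $C_0$ such that
$$\chi^2(\mathcal L(X_n)\,\|\,\pi)\le 1/d\quad\text{for all } n\ge n_{\rm mix}:=C_0\kappa d\log(2\kappa d). \tag{2}$$

### 3.2. Main results

Put $J_0=1+\lceil\log_2\log_2(4d/K)\rceil$.

**Theorem 1 (Bias).** *Let Assumptions 1–2 hold. There are an absolute constant $c$ and a constant $C=C(\gamma)$ with the following property. Let $d\ge C$, $d^{1/2}\le K\le d$ and $J\ge J_0$, and let $n\in[d,d^3]$ be a multiple of $K$. Define*
$$\mathcal B=C(\log d)^c\Big(\kappa+\frac nd\Big)\bigg\{\frac{K^2}{d^{3/2}}+\Big(\frac Kd\Big)^{1/2}\bigg\}.$$
*Then $\|\mathcal L(Y_n)-\mathcal L(X_n)\|_{\rm TV}\le\mathcal B$. If also $n\ge n_{\rm mix}$, then*
$$\|\mathcal L(Y_n)-\pi\|_{\rm TV}+m^{1/2}\,\mathcal W_2(\mathcal L(Y_n),\pi)\le\mathcal B,$$
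*where $\mathcal W_2$ is the quadratic Wasserstein distance.*

**Corollary 1 (Parallel round complexity).** *Let Assumptions 1–2 hold, fix $\epsilon\in(0,1)$, and let $d$ be large enough in terms of $\kappa,\gamma,\epsilon$. Take $J=J_0$ and $n=K\lceil n_{\rm mix}/K\rceil$. For an absolute constant $c'$:*

*(i) If $d^{1/2}\le K\le(\epsilon/\kappa)^{1/2}d^{3/4}(\log d)^{-c'}$, then $\|\mathcal L(Y_n)-\pi\|_{\rm TV}\le\epsilon$ after $\mathcal O(\kappa d/K)$ parallel iterations.*

*(ii) If $K=\lfloor(\epsilon/\kappa)^{1/2}d(\log d)^{-c'}\rfloor$, then $\mathcal W_2(\mathcal L(Y_n),\pi)\le\epsilon(d/m)^{1/2}$ after $\mathcal O(\kappa^{3/2}\epsilon^{-1/2})$ parallel iterations.*

At fixed $\kappa$ and $\epsilon$, part (i) gives $\mathcal O(d^{1/4})$ iterations, against $\mathcal O(d^{1/2})$ for the exact Picard algorithm. The total number of evaluations remains $\mathcal O(d)$.

**Theorem 2 (Sharpness).** *Let $\pi=\mathcal N(0,I_d)$ and $L=m=1$, and let Assumption 2 hold, so that $Y_0\sim\pi$. There is an absolute constant $c_0>0$ such that the following holds uniformly over*
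$$d^{3/4}\log d\le K\le c_0d,\qquad 3\le J\le d^{1/4},$$
*and multiples $n\in[d,d^3]$ of $K$. As $d\to\infty$, $\|\mathcal L(Y_n)-\pi\|_{\rm TV}\to1$, and for large $d$,*
$$\mathcal W_2(\mathcal L(Y_n),\pi)\ge c_0K^2/d^{3/2}.$$

Thus the exponent $3/4$ and the leading term of Theorem 1 are both tight, and even $d^{1/4}$ iterations per block do not improve them. The proof shows that $\|Y_n\|^2/d$ exceeds $1$ by at least a constant times $(K/d)^2$. This agrees in sign with the variance inflation reported by Grazzi & Zanella (2025).

### 3.3. Origin of the exponent

Rescale so that $L=1$ and $\sigma^2=1/d$, and put
$$\alpha=K/d,\qquad \beta^2=\alpha^4+\alpha/d .$$
We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector. The notation $u\lesssim v$ means $u\le C(\gamma)(\log d)^cv$ with $c$ absolute.

The next three propositions concern one block under the hypotheses of Theorem 1. They hold uniformly in $x_0$ and $t\le K$. With $b^{(0)}=0$, define
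$$D^{(j)}_t=X^{(j-1)}_t-X^{(j)}_t,\qquad M_j(t)=\#\{s<t:b_s^{(j)}\neq b_s^{(j-1)}\}.$$

**Proposition 1.** *For $j\ge J_0-1$, we have $\sigma\|D_t^{(j)}\|_2\le C\alpha$ and $\|M_{j+1}(t)\|_2\le C(t\alpha+1)$.*

This is a second-moment version of Theorem 1 of Grazzi & Zanella (2025), and rests on their square-root recursion. On its own it yields a relative entropy of order $\alpha^2$ per step. Over $d$ steps that is small only for $K\ll d^{1/2}$.

The first gain is that, given the current state, $D_t^{(J)}$ is nearly a centred Gaussian. The law of the output depends only on the averaged acceptance function
$$\tilde a_t(y,z)=\mathbb E\big[a(X_t^{(J-1)},z)\mid X_t^{(J)}=y\big]. \tag{3}$$
For positive functions $f,g$, let $\mathcal I(f\|g)=\int\{f\log(f/g)-f+g\}\,d\nu$.

**Proposition 2.** *With $Y=X_t^{(J)}$, we have $\mathbb E\,\mathcal I\big(\tilde a_t(Y,\cdot)\,\|\,a(Y,\cdot)\big)\lesssim\alpha^3+1/d=\beta^2/\alpha$.*

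The second gain is that the acceptance rate and the mean step are more accurate still. Let $\mathcal T$ consist of the function $\varphi=1$ and the functions $\varphi(z)=\langle v,z\rangle/\sigma$ with $\|v\|=1$. Put $f_\varphi(x)=\int a(x,z)\varphi(z)\,\nu(dz)$.

**Proposition 3.** *Uniformly in $\varphi\in\mathcal T$, we have $\|f_\varphi(X_t^{(J-1)})-f_\varphi(X_t^{(J)})\|_2\lesssim\beta$.*

To prove Theorem 1, we correct each accepted step by optimal transport and undo the correction gradually over the next $d$ steps. By Proposition 3, corrections from different blocks mostly cancel. The entropy cost falls to $\beta^2$ per step, and $d\beta^2$ is small precisely when $K\ll d^{3/4}$.

Two devices here are borrowed. The averaging in (3) is the Markovian projection of Gyöngy (1986); Mou et al. (2022) exploit the same conditioning for the Euler scheme. Undoing local errors by a gradual change of measure follows Arnaudon et al. (2006) and Altschuler & Chewi (2024).

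## 4. Extension to Approximate Online Picard

The algorithm of Grazzi & Zanella (2025, Section 5) uses a sliding window and a tolerance $r\in(0,1]$. It starts from a constant trajectory and $L^{(0)}=0$.

Iteration $j$ obtains $X^{(j+1)}$ by applying the Picard map to $X^{(j)}$ on $[L^{(j)},L^{(j)}+K]$. Earlier states are kept, and the trajectory is extended by a constant. Step $s$ is a *mismatch* if $B(X_s^{(j+1)},W_s)\ne B(X_s^{(j)},W_s)$. The index $L^{(j+1)}$ is the largest $i\le L^{(j)}+K$ such that every initial segment of $[L^{(j)},i)$ has a fraction at most $r$ of mismatches. The states up to $L^{(j+1)}$ become final, and we again call them $Y_t$.

**Proposition 4.** *Let Assumptions 1–2 hold. There are constants $c_1,C>0$, depending only on $\gamma$, with the following property. Let $d\ge C$, $K\le d$, $n_{\rm mix}\le n\le d^3$ and $k=\min(K,\lfloor c_1r^2d\rfloor)\ge1$. With probability at least $1-1/d$, the algorithm reaches step $n$ within $C(n/k+\log d)$ iterations. Moreover,*
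$$m\,\mathcal W_2^2(\mathcal L(Y_n),\pi)\le C\kappa rn\log d.$$

Fix $\kappa$ and $\epsilon$, and take $K=d$, $n=\lceil n_{\rm mix}\rceil$ and $r$ a small multiple of $\{\epsilon/(\kappa\log d)\}^2$. The Wasserstein error is then at most $\epsilon(d/m)^{1/2}$ after $\mathcal O(1)$ iterations. This proves, in that metric, the round complexity suggested by their experiments. We do not claim that the dependence on $r$ is sharp.

## 5. Extensions

Theorem 1 concerns the law of one state, not of the trajectory, and the admissible $K$ depends polynomially on the accuracy. The exact Picard algorithm has neither limitation. We have not optimized the powers of $\kappa$ and $\log d$, and we do not know whether the bound on $\Delta^2V$ is needed.

Theorem 2 is a lower bound for Algorithm 1 only. Its proof isolates a single drift term, so cancelling that term might give a higher-order scheme. Sharp bounds for the adaptive rule, and for Metropolis within Gibbs, remain open.

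## References

- Alquier, P., Friel, N., Everitt, R. & Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statist. Comput.* 26, 29–47.
- Altschuler, J. M. & Chewi, S. (2024). Shifted composition III: local error framework for KL divergence. arXiv:2412.17997.
- Anari, N., Chewi, S. & Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. *COLT*, 161–185.
- Andrieu, C., Lee, A., Power, S. & Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.* 34, 4022–4071.
- Arnaudon, M., Thalmaier, A. & Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 223–233.
- Chen, F., Chewi, S., Lu, J. & Zhang, M. S. (2026). High-accuracy simulation of Picard HMC, part I. arXiv:2609.38710.
- Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.
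- Grazzi, S. & Zanella, G. (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.
- Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 501–516.
- Mou, W., Flammarion, N., Wainwright, M. J. & Bartlett, P. L. (2022). Improved bounds for discretization of Langevin diffusions. *Bernoulli* 28, 1577–1601.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- Otto, F. & Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 361–400.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.
- Pozza, F. & Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.
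- Pozza, F. & Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.
- Rudolf, D. & Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24, 2610–2639.

---

## Appendix A. Proofs for the Truncated Picard algorithm

Throughout, $L=1$ and $d$ is large in terms of $\gamma$. Positive constants $C,c$ depend only on $\gamma$ and may change between occurrences.

### A.1. Background lemmas

We use the following standard facts, for $q\ge2$.

**(F1)** If $G\sim\mathcal N(0,s^2I_d)$ and $f$ is locally Lipschitz, then $\|f(G)-\mathbb Ef(G)\|_q\le Cq^{1/2}s\|\nabla f(G)\|_q$ (Pisier, 1986).

**(F2)** For $K\le d$, the singular values of the matrix $\mathbf Z=(Z_0,\dots,Z_{K-1})$ lie within $\alpha^{1/2}+u$ of $1$ with probability at least $1-2e^{-du^2/2}$ (Davidson & Szarek, 2001). We write $\|\mathbf Z\|$ for the largest.

**(F3)** If $\rho$ has a $\lambda$-strongly convex potential, then $\lambda\mathcal W_2^2(\mu,\rho)\le2\,\mathrm{KL}(\mu\|\rho)$. This is Talagrand's inequality (Otto & Villani, 2000).

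**(F4)** We have $\int\psi\,d\mu\le\mathrm{KL}(\mu\|\rho)+\log\int e^\psi d\rho$. Consequently, $\mathrm{KL}(\mu\|\rho')\le2\,\mathrm{KL}(\mu\|\rho)+\log\{1+\chi^2(\rho\|\rho')\}$.

**(F5)** Martingale differences $\eta_t$ in $\mathbb R^d$ satisfy $\|\sum\eta_t\|_q\le q(\sum\|\eta_t\|_q^2)^{1/2}$, by Burkholder's inequality.

We turn moment bounds into tail bounds by Markov's inequality with $q$ a multiple of $\log d$.

Let $T_s$ denote convolution with $\mathcal N(0,s^2I_d)$, and put $F_s=T_sV-V$. Apply the identity $T_sf-f=\frac12\int_0^{s^2}T_{\sqrt u}\Delta f\,du$ to $V$ and to $\Delta V$. Assumption 1 then gives
$$\mathrm{Lip}(F_s)\le\gamma s^2d^{1/2},\qquad|T_uF_s-F_s|\le\gamma ds^2u^2,\qquad|F_s-s^2\Delta V/2|\le\gamma ds^4. \tag{4}$$

Write $a_x=a(x,\cdot)$ and $A(x)=\int a_x\,d\nu$. Let $\rho_x=a_x\nu/A(x)$ be the law of an accepted step.

**Lemma 1.** *Let $Z\sim\nu$ and $x,y\in\mathbb R^d$.*

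*(i) $\|\delta(x,Z)-\delta(y,Z)\|_q\le Cq^{1/2}\sigma\|x-y\|$. The same bound holds for $a_x(Z)-a_y(Z)$, and $\mathcal I(a_x\|a_y)\le C\sigma^2\|x-y\|^2$.*

*(ii) $0.3\le A(x)\le1-1/(8\kappa)$. In particular $\rho_x\le4\nu$.*

*(iii) If $\tilde a>0$ has $\nu$-integral $\tilde A$ and $\tilde\rho=\tilde a\nu/\tilde A$, then*
$$\tilde A\,\mathcal W_2^2(\tilde\rho,\rho_y)\le2\sigma^2\tilde A\,\mathrm{KL}(\tilde\rho\|\rho_y)\le2\sigma^2\mathcal I(\tilde a\|a_y).$$
*In particular $\mathcal W_2(\rho_x,\rho_y)\le C\sigma^2\|x-y\|$.*

*Proof.* (i) The function $z\mapsto\delta(x,z)-\delta(y,z)$ is $\|x-y\|$-Lipschitz and has mean $F_\sigma(x)-F_\sigma(y)$. The first claim follows from (F1) and (4). For the others, note that $|a_x-a_y|\le|\log a_x-\log a_y|\le|\delta(x,\cdot)-\delta(y,\cdot)|$ and
$$\mathcal I(a_x\|a_y)\le\int(a_x-a_y)(\log a_x-\log a_y)\,d\nu. \tag{5}$$

(ii) With $g=\nabla V(x)$, we have $m\|z\|^2/2\le\delta(x,z)-\langle g,z\rangle\le\|z\|^2/2$. By the symmetry $z\mapsto-z$,
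$$A(x)\ge\tfrac12\mathbb Ee^{-\|Z\|^2/2}\ge\tfrac12e^{-1/2},\qquad 1-A(x)\ge\tfrac12\{1-(1+m/d)^{-d/2}\}\ge m/8.$$

(iii) The function $\delta(y,\cdot)_+$ is convex, so (F3) applies to $\rho_y$ with $\lambda=\sigma^{-2}$. Also,
$$\mathcal I(\tilde a\|a_y)-\tilde A\,\mathrm{KL}(\tilde\rho\|\rho_y)=\tilde A\log\{\tilde A/A(y)\}-\tilde A+A(y)\ge0.\qquad\square$$

**Lemma 2.** *Let $\rho_x^w$ be the translate of $\rho_x$ by $w$. For every probability measure $\mu$,*
$$\mathrm{KL}(\mu\|\rho_x^w)\le2\,\mathrm{KL}(\mu\|\rho_y)+C\theta^2,\qquad \theta=\sigma\|x-y\|+\|w\|\big(d^{1/2}+\|\nabla V(x)\|+\|w\|\big).$$

*Proof.* We have $d\rho^w_x/d\rho_y\propto e^{-\psi}$, where $\psi(z)=\delta(x,z-w)_+-\delta(y,z)_+-\langle w,z\rangle/\sigma^2$. By smoothness,
$$|\psi(z)|\le|\delta(x,z)-\delta(y,z)|+\|w\|(\|\nabla V(x)\|+\|z\|+\|w\|)+|\langle w,z\rangle|/\sigma^2 .$$
By Lemma 1, the $L^q(\rho_y)$ norm of $\psi$ is at most $Cq^{1/2}\theta$ for every $q\ge2$. So $\psi$ minus its mean is sub-Gaussian with parameter $C\theta$. Therefore
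$$\log\{1+\chi^2(\rho_y\|\rho_x^w)\}=\log\int e^\psi d\rho_y+\log\int e^{-\psi}d\rho_y\le C\theta^2,$$
and (F4) concludes the proof. $\square$

The next lemma shows that Gaussian noise in the reference point has little effect, despite the kink of the Metropolis rule.

**Lemma 3.** *Let $G\sim\mathcal N(0,s^2I_d)$ with $0\le s\le1$. Put $\bar s=\max(s,\sigma)$ and $k(z)=\mathbb Ea(y+G,z)/a(y,z)-1$. Uniformly in $y$ and $\varphi\in\mathcal T$,*
$$\int k^2d\nu\lesssim\bar s^3,\qquad\int|k\varphi|\,d\nu\lesssim\bar s^2 .$$

*Proof.* Let $Z\sim\nu$ be independent of $G$. Put $\delta=\delta(y,Z)$ and $\varepsilon=\delta(y+G,Z)-\delta$. Then
$$(\delta+\varepsilon)_+-\delta_+=\varepsilon\mathbf 1\{\delta>0\}+\eta,\qquad0\le\eta\le|\varepsilon|\mathbf 1\{|\delta|\le|\varepsilon|\}.$$
Expanding the exponential gives
$$|k(Z)|\le|\mathbb E[\varepsilon\mid Z]|+\mathbb E[\varepsilon^2e^{|\varepsilon|}\mid Z]+\mathbb E[\eta\mid Z].$$

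The first term is $|F_s(y+Z)-F_s(y)|$, whose $L^2$ norm is at most $Cs^2$ by (4) and (F1). Given $G$, the variable $\varepsilon$ is sub-Gaussian with parameter $C\sigma\|G\|$, by Lemma 1. Since $\sigma^2\|G\|^2$ has the law of $s^2\chi^2_d/d$, we get $\mathbb E[\varepsilon^4e^{2|\varepsilon|}]\le Cs^4$. So the second term also has $L^2$ norm at most $Cs^2$. It remains to bound $\eta$.

Let $g=\nabla V(y)$, and define
$$R(u)=V(y+u)-V(y)-\langle g,u\rangle,\qquad\tau=\Delta V(y)/d\in(0,1],\qquad\lambda=\bar s(\tau^{1/2}+\bar s).$$
As $R$ is nonnegative and $1$-smooth, $\|\nabla R\|^2\le2R$, and $R^{1/2}$ is $1$-Lipschitz. Let $G'$ be either $Z$ or $G+Z$, with covariance $u^2I_d$ and $u^2\le2\bar s^2$. By (4), $\mathbb ER(G')=F_u(y)\le Cd\lambda^2$. Also $u\le(2d)^{1/2}\lambda$. Applying (F1) to $R^{1/2}$ gives $\|\nabla R(G')\|_q\le C(qd)^{1/2}\lambda$.

Now $\varepsilon=R(G+Z)-R(G)-R(Z)$ and $\delta=\langle g,Z\rangle+R(Z)$. Applying (F1) in the variable $Z$ gives
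$$\|\varepsilon-\mathbb E[\varepsilon\mid G]\|_q+\|R(Z)-F_\sigma(y)\|_q\le Cq\lambda .$$
By (4) and (F1), $\mathbb E[\varepsilon\mid G]=F_\sigma(y+G)-F_\sigma(y)$ has $L^q$ norm at most $Cq^{1/2}\bar s^2$, and $|F_\sigma(y)-\tau/2|\le C\bar s^2$.

Set $\Lambda=C\lambda\log d$. Outside an event of probability $d^{-10}$, we therefore have
$$|\varepsilon|\le\Lambda,\qquad|\delta-\langle g,Z\rangle-\tau/2|\le\Lambda,\qquad|\varphi(Z)|\le C\log d,$$
and hence $\eta\le\Lambda\mathbf 1\{|\langle g,Z\rangle+\tau/2|\le2\Lambda\}$. A centred normal density is at most $1/|u|$ at $u$. So the event in this indicator has probability at most $\min(1,16\Lambda/\tau)$, and this remains true when $g=0$.

Treating $\tau\ge\bar s^2$ and $\tau<\bar s^2$ separately shows that $\Lambda\min(1,\Lambda/\tau)\lesssim\bar s^2$. The exceptional event contributes at most $Cd^{-5}$, by the Cauchy–Schwarz inequality. Since $\Lambda\lesssim\bar s$, we conclude that $\mathbb E\eta^2\lesssim\bar s^3$ and $\mathbb E[\eta|\varphi(Z)|]\lesssim\bar s^2$. $\square$

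### A.2. Proof of Proposition 1

Let $\mathcal F_t$ be generated by the starting point and $W_0,\dots,W_{t-1}$. Every $X_t^{(j)}$ is $\mathcal F_t$-measurable. For $j\ge1$, Lemma 1 gives
$$p_t^{(j+1)}:=\mathbb P(b_t^{(j+1)}\ne b_t^{(j)}\mid\mathcal F_t)=\int|a_{X_t^{(j)}}-a_{X_t^{(j-1)}}|\,d\nu\le C\sigma\|D_t^{(j)}\|. \tag{6}$$
Put $u_j=\sigma\max_{t\le K}\|D_t^{(j)}\|_2$. The martingale $M_{j+1}(t)-\sum_{s<t}p_s^{(j+1)}$ has variance at most $\sum_{s<t}\mathbb Ep_s^{(j+1)}$. Hence
$$\|M_{j+1}(t)\|_2\le Ctu_j+1. \tag{7}$$

We have $\|D_t^{(j)}\|^2\le\|\mathbf Z\|^2M_j(K)$ and $\sigma\le\alpha$. So (F2), (7) and the Cauchy–Schwarz inequality give
$$u_1^2\le C\alpha,\qquad u_{j+1}^2\le C\alpha(u_j+\alpha).$$
For $C_1$ large, the numbers $y_j=\max\{1,u_j/(C_1\alpha)\}$ satisfy $y_1\le\alpha^{-1/2}$ and $y_{j+1}\le y_j^{1/2}$. Thus $y_j\le\alpha^{-2^{-j}}\le2$ for $j\ge J_0-1$. The second claim follows from (7). $\square$

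### A.3. Proof of Proposition 2

The case $t=0$ is trivial. Write $Y=X_t^{(J)}$, $D=D_t^{(J)}$ and $M=M_J(t)$. Let $\mathbf b=(b_s^{(J-1)},b_s^{(J)})_{s<t}$, with probability mass function $p$. Let $k_1$ count the indices $s<t$ with $b_s^{(J)}=1$, and let $k_0\le M$ count those among them with $b_s^{(J-1)}=0$. We use the convention $0/0=0$.

For fixed $\mathbf b$, the pair $(Y,D)$ is an affine function of $Z_0,\dots,Z_{t-1}$. If these had their unconditional law, then $D$ given $Y$ would have law
$$\mathcal N\big(-(k_0/k_1)(Y-x_0),\,s^2I_d\big),\qquad s^2=\sigma^2(M-k_0^2/k_1)\le1 .$$
Their actual law given $\mathbf b$ has density at most $1/p(\mathbf b)$ with respect to the unconditional law. Its relative entropy is therefore at most $-\log p(\mathbf b)$.

Apply data processing, the chain rule for relative entropy, and (F3). On an extended probability space we obtain
$$D=G+R,\qquad R=R'-(k_0/k_1)(Y-x_0),$$
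where
$$G\mid(Y,\mathbf b)\sim\mathcal N(0,s^2I_d),\qquad\mathbb E[\|R'\|^2\mid\mathbf b]\le-2s^2\log p(\mathbf b).$$
Since $\mathbf b$ takes at most $4^K$ values, $\|\log p(\mathbf b)\|_2\le CK$. Proposition 1 gives $\|M\|_2\le CK\alpha$, because $K\alpha\ge1$. Hence $\mathbb E\|R'\|^2\le CK\alpha^2$.

The other part of $R$ has squared norm at most $\|\mathbf Z\|^2k_0^2/k_1$. On the event $\{k_1\ge t/10,\ \|\mathbf Z\|\le3\}$, this is at most $90M^2/t$. By Lemma 1(ii), Azuma's inequality and (F2), the complement has probability at most $Ce^{-ct}$, and there we use $k_0^2/k_1\le t$. Since $\mathbb EM^2\le C(t\alpha+1)^2$, we get
$$\mathbb E\|R\|^2\le C(K\alpha^2+1). \tag{8}$$

Young's inequality gives $f\log(h/g)\le f\log(f/h)-f+h^2/g$, and therefore
$$\mathcal I(f\|g)\le2\mathcal I(f\|h)+\int(h-g)^2/g\,d\nu.$$
Apply this with $f=\mathbb E[a_{Y+G+R}\mid Y,\mathbf b]$, $h=\mathbb E[a_{Y+G}\mid Y,\mathbf b]$ and $g=a_Y\le1$. Joint convexity of $\mathcal I$, together with Lemmas 1 and 3, yields
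$$\mathbb E\,\mathcal I(\tilde a_t(Y,\cdot)\|a_Y)\le\mathbb E\,\mathcal I(f\|g)\lesssim\sigma^2\mathbb E\|R\|^2+\sigma^3\mathbb E(M+1)^{3/2}.$$
By (8) and $\|M+1\|_2\le C\alpha^2d$, this is $\lesssim\alpha^3+1/d$. $\square$

### A.4. Proof of Proposition 3

Let $\hat Pw(x)=\int w(x+z)\rho_x(dz)$ be the kernel of the accepted moves. Call a function $w$ *slow* if
$$\mathrm{Lip}(w)\lesssim\sigma,\qquad\sup|\hat Pw-w|\lesssim\sigma^2.$$
By (F1) and $\rho_x\le4\nu$, we have $|\hat Pw-T_\sigma w|\le C\sigma\,\mathrm{Lip}(w)$. Hence every slow function satisfies
$$\|w(x+Z)-w(x)\|_2\lesssim\sigma^2\quad\text{for all }x. \tag{9}$$

Each $f_\varphi$ is slow. Indeed, Lemma 1 gives $\mathrm{Lip}(f_\varphi)\le C\sigma$, and Lemma 3 with $s=\sigma$ gives $|T_\sigma f_\varphi-f_\varphi|\lesssim\sigma^2$. Summing (9) for $A=f_1$ along any iterate gives
$$\|A(X_s^{(j)})-A(x_0)\|_2\lesssim K\sigma^2=\alpha. \tag{10}$$

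Define the Markov kernel $Q=I+A(x_0)(\hat P-I)$, and put $w_s=Q^{t-s}f_\varphi$ for $s\le t$. By Lemma 1(iii), $Q$ multiplies Lipschitz constants by at most $1+C\sigma^2$. It also commutes with $\hat P$. As $t\le d$, the functions $w_s$ are uniformly slow.

Fix $j\in\{J-1,J\}$, and write $y=X^{(j)}_s$ and $x=X_s^{(j-1)}$. Then
$$\begin{aligned}\mathbb E[w_{s+1}(X^{(j)}_{s+1})\mid\mathcal F_s]-w_s(y)={}&\{A(x)-A(x_0)\}(\hat Pw_{s+1}-w_{s+1})(y)\\&+A(x)\int w_{s+1}(y+z)(\rho_x-\rho_y)(dz).\end{aligned}$$
By Lemma 1(iii), the absolute value is $\lesssim\sigma^2|A(x)-A(x_0)|+\sigma^3\|x-y\|$. By (10) and Proposition 1, its $L^2$ norm is $\lesssim\sigma^2\alpha$.

By (9), the martingale increments of $w_s(X_s^{(j)})$ have $L^2$ norm $\lesssim\sigma^2$. Summing over $s<t$ gives
$$\|f_\varphi(X_t^{(j)})-Q^tf_\varphi(x_0)\|_2\lesssim K\sigma^2\alpha+K^{1/2}\sigma^2\le2\beta .$$
The centring $Q^tf_\varphi(x_0)$ is the same for both values of $j$. $\square$

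### A.5. Proof of Theorem 1

*Step 1: a process with the same marginals.* Let $\bar Y_0\sim\mathcal L(Y_0)$. At each step, $\bar Y$ proposes $\bar Z_t\sim\nu$ and accepts with the probability (3). That probability is computed from its current state, its position in the block, and its state at the start of the block. Denote the decision by $\bar b_t$.

In (1), $W_t$ is independent of $\mathcal F_t$. By induction, given the start of a block, each state of $\bar Y$ in that block has the same law as the corresponding state of $Y$. In particular $\mathcal L(\bar Y_t)=\mathcal L(Y_t)$ for all $t$.

Let $\mathcal G_t$ be the past at time $t$, including the auxiliary variables defined below. Given $\mathcal G_t$, let $\tilde A_t\ge0.3$ be the acceptance probability, and let $\tilde\rho_t\le4\nu$ be the law of an accepted step. Proposition 3 and Jensen's inequality give
$$\|\tilde A_t-A(\bar Y_t)\|_2\lesssim\beta, \tag{11}$$
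also conditionally on the start of the block.

*Step 2: corrections.* In blocks $i<N$, attach a vector $Z_t^*$ to each accepted step, so that $(\bar Z_t,Z_t^*)$ is conditionally a $\mathcal W_2$-optimal coupling of $\tilde\rho_t$ and $\rho_{\bar Y_t}$. In block $N$, set $Z_t^*=\bar Z_t$. Let $\zeta_t=\bar b_t(Z_t^*-\bar Z_t)$, and let $\xi_i$ be the sum of the $\zeta_t$ over block $i$.

By Lemma 1(iii) and Proposition 2,
$$\|\zeta_t\|_2\lesssim\sigma\beta\alpha^{-1/2}. \tag{12}$$
For $\varphi=\langle v,\cdot\rangle/\sigma\in\mathcal T$ and $t$ outside the last block,
$$\sigma^{-1}\mathbb E[\langle v,\zeta_t\rangle\mid\mathcal G_t]=\{\tilde A_t-A(\bar Y_t)\}\frac{f_\varphi(\bar Y_t)}{A(\bar Y_t)}+\Big\{f_\varphi(\bar Y_t)-\int\varphi\,\tilde a_t(\bar Y_t,\cdot)\,d\nu\Big\}.$$
Average over the block, given its start. Since $|f_\varphi|\le1$, the first term is $\lesssim\beta$ by (11). The second is $\lesssim\beta$ by Proposition 3. As $v$ is arbitrary, the conditional mean of $\xi_i$ given the preceding blocks has norm $\lesssim K\sigma\beta$.

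By (12) and orthogonality of martingale differences, for deterministic weights $\theta_i\ge0$,
$$\Big\|\sum_i\theta_i\xi_i\Big\|_2\lesssim K\sigma\beta\Big\{\sum_i\theta_i+\alpha^{-1/2}\Big(\sum_i\theta_i^2\Big)^{1/2}\Big\}. \tag{13}$$

*Step 3: undoing the corrections.* Let $h=\lceil d/K\rceil$, and $h_i=\min(h,N-i)$ for $i<N$. We undo $\xi_i$ in equal parts over the next $h_i$ blocks. The amount assigned to block $k$ is
$$v_k=\sum_{i:\,i<k\le i+h_i}\xi_i/h_i ,$$
so that $\sum_kv_k=\sum_i\xi_i$.

Let $K_0=\lceil K/10\rceil$. For $t$ in block $k$, set $w_t=v_k/K_0$ if fewer than $K_0$ earlier steps of the block were accepted, and $w_t=0$ otherwise. Then $w_t$ is $\mathcal G_t$-measurable. Define
$$S_0=\bar Y_0,\qquad S_{t+1}=S_t+\bar b_t(Z_t^*-w_t).$$
Call a block *short* if it has fewer than $K_0$ acceptances. If no block is short, then $S_n=\bar Y_n$.

If $t$ lies in block $k$ and no earlier block is short, then
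$$\|S_t-\bar Y_t\|\le e_t:=\Big\|\sum_{i<k}\Big(1-\frac{k-1-i}{h_i}\Big)_+\xi_i\Big\|+\|v_k\|+\Big\|\sum_{s=(k-1)K}^{t-1}\zeta_s\Big\|.$$
Each of the first two terms involves at most $h\le2/\alpha$ blocks, with weights in $[0,1]$. So (12) and (13) give
$$\sigma\|e_t\|_2\lesssim\beta. \tag{14}$$

The weights in $v_k$ sum to at most $1+\log h$, because $h_i\ge k-i$. Their squares, summed also over $k$, total $\sum_i1/h_i\le N/h+1+\log h$. Using (13) and $n\ge d$, we obtain
$$\sum_{t<n}\mathbb E\|w_t\|^2\le\frac{100}K\sum_k\mathbb E\|v_k\|^2\lesssim\frac nd\,\beta^2. \tag{15}$$

*Step 4: a bound on the gradients.* Let $X'_t$ be the point at which Algorithm 1 computes its final decision for step $t$. By the acceptance rule,
$$V(Y_{t+1})-V(Y_t)\le-\log U_t+|\delta(Y_t,Z_t)-\delta(X_t',Z_t)|.$$
Since $\|X_t'-Y_t\|\le K^{1/2}\|\mathbf Z\|$, the right side has $L^q$ norm at most $Cq$. With Assumption 2, this gives $\|V(\bar Y_t)-V(x^\star)\|_q\le Cqn$. Recall that $\|\nabla V\|^2\le2\{V-V(x^\star)\}$.

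Both coupled laws in Step 2 are at most $4\nu$. Hence $\|\mathbb E[\zeta_t\mid\mathcal G_t]\|\le C\sigma$ and $\|\zeta_t\|_q\le Cq^{1/2}$. Each term of $e_t$ combines at most $2d$ of the $\zeta_s$, with deterministic weights in $[0,1]$. So (F5) gives $\|e_t\|_q\le Cq^{3/2}d^{1/2}$. Also $\|w_t\|\le e_t$.

Let $\Gamma=C(\log d)^2n^{1/2}$. Let $T\le n$ be the first time at which either a short block has just ended, or $t<n$ and $\|\nabla V(S_t)\|+\|w_t\|>\Gamma$. Set $T=\infty$ if there is no such time. A block is short with probability at most $e^{-cK}$, and $n\le d^3$. The preceding moment bounds and a union bound give
$$\mathbb P(T<\infty)\le d^{-20}. \tag{16}$$

*Step 5: relative entropy.* Let $S'$ follow $S$ up to time $T$ and then continue as an exact RWM chain. On $\{t<T\}$, compare the law of $S'_{t+1}$ given $\mathcal G_t$ with the RWM kernel at $S_t$. Their relative entropy is at most
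$$\frac{\{\tilde A_t-A(S_t)\}^2}{A(S_t)\{1-A(S_t)\}}+\tilde A_t\,\mathrm{KL}(\mu_t\|\rho_{S_t}^{w_t}),$$
where $\mu_t=\rho_{\bar Y_t}$ before the last block and $\mu_t=\tilde\rho_t$ in it. By Lemmas 1 and 2, this is at most
$$C\kappa\big[\{\tilde A_t-A(\bar Y_t)\}^2+\sigma^2e_t^2\big]+C\Gamma^2\|w_t\|^2+2\,\mathcal I(\tilde a_t(\bar Y_t,\cdot)\|a_{\bar Y_t})\mathbf 1\{t\ge n-K\}.$$
Sum over $t$, using the chain rule and convexity of relative entropy. By (11), (14), (15) and Proposition 2,
$$\mathrm{KL}(\mathcal L(S_n')\|\mathcal L(X_n))\lesssim\kappa n\beta^2+\frac{n^2}d\beta^2+d\beta^2\le3\Big(\kappa+\frac nd\Big)^2d\beta^2. \tag{17}$$

*Step 6: conclusion.* We have $d\beta^2=K^4/d^3+K/d$, and $S'_n=\bar Y_n$ on $\{T=\infty\}$. The first claim follows from (16), (17) and Pinsker's inequality.

If $n\ge n_{\rm mix}$, then by (2) and (F4) the bound (17) also holds with $\pi$ in place of $\mathcal L(X_n)$. Pinsker's inequality and (F3) bound both distances between $\mathcal L(S'_n)$ and $\pi$. Finally, summing increments gives $\|S'_n-\bar Y_n\|_4\le Cnd^{1/2}$. With (16), this gives $\mathbb E\|S_n'-\bar Y_n\|^2\le Cd^{-3}$, so both bounds transfer to $\bar Y_n$. $\square$

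### A.6. Proof of Corollary 1

For large $d$, we have $n\le d^3$ and $n/d\le C\kappa\log d$. Take $c'=c+2$, with $c$ from Theorem 1. Substitution gives $\mathcal B\le\epsilon$ in case (i) and $\mathcal B\le\epsilon d^{1/2}$ in case (ii). The number of parallel iterations is $nJ_0/K$. $\square$

### A.7. Proof of Theorem 2

All constants in this proof are absolute. Put $H(x)=(\|x\|^2-d)/2$. Here $\delta(x,z)=\langle x,z\rangle+\|z\|^2/2$.

*Step 1: one-step estimates.* Let $\|x\|,\|y\|\le3d^{1/2}$. The event $\{0\le\langle x,Z\rangle\le3,\ \|Z\|^2\le2\}$ has probability at least $0.3$, and on it $0<\delta(x,Z)\le4$ almost surely. Hence
$$\vartheta(x):=\mathbb E[e^{-\delta(x,Z)}\mathbf 1\{\delta(x,Z)>0\}]\in[c,1].$$
With $x_u=y+u(x-y)$,
$$|a_x(Z)-a_y(Z)|=|\langle x-y,Z\rangle|\int_0^1e^{-\delta(x_u,Z)}\mathbf 1\{\delta(x_u,Z)>0\}\,du .$$
Use the event above at $x_u$, together with $\mathbb P(|\langle x-y,Z\rangle|<\sigma\|x-y\|/10)\le0.1$. This gives
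$$\int|a_x-a_y|\,d\nu\ge c\sigma\|x-y\|. \tag{18}$$

The function $\phi(u)=ue^{-u_+}$ is $1$-Lipschitz. It has mean zero under $\mathcal N(1/2,1)$, whose density satisfies $p(-u)=e^{-u}p(u)$. Comparing $\delta(x,Z)$ with this law gives $|\mathbb E\phi(\delta(x,Z))|\le2\sigma^2|H(x)|+\sigma$.

Gaussian integration by parts gives $\mathbb E[a_x(Z)Z]=-\sigma^2\vartheta(x)x$, up to a vector of norm at most $\sigma^3$. Moreover,
$$\delta(y,z)=\delta(x,z)-\langle x-y,z\rangle,\qquad\langle x-y,x\rangle=H(x)-H(y)+\|x-y\|^2/2.$$
Combining these facts,
$$\Big|\mathbb E[a_x(Z)\delta(y,Z)]-\tfrac12\sigma^2\vartheta(x)\|x-y\|^2\Big|\le C\sigma^2\{|H(x)|+|H(y)|\}+C\sigma. \tag{19}$$
With $x=X_t^{(j-1)}$ and $y=X_t^{(j)}$, the expectation in (19) is the conditional drift of $H(X_t^{(j)})$.

*Step 2: a good event.* Let $\ell=C\log d$. With probability $1-o(1)$, the following hold in every block, for all $t\le K$ and $j\le J$.

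(a) The singular values of $\mathbf Z$ lie in $[1/2,2]$.

(b) $\frac12\sum_{s<t}p_s^{(j)}-\ell\le M_j(t)\le2\sum_{s<t}p^{(j)}_s+\ell$, where $p_s^{(1)}=A(x_0)$.

(c) Over any $k$ consecutive steps of an iterate, or of the output $Y$, the martingale part of $H$ changes by at most $\ell k^{1/2}$. Here we count only steps taken from states of norm at most $3d^{1/2}$.

These follow from (F2), the Chernoff bound for adapted indicators, and Bernstein's inequality for sub-exponential martingale differences, with a union bound over polynomially many events.

We work on this event from now on. By (a), if $c_0$ is small, all iterates of a block stay within $d^{1/2}/2$ of its start. Also
$$M_j(t)/4\le\|D_t^{(j)}\|^2\le4M_j(t).$$

*Step 3: wrong decisions persist.* Consider a block with $\|x_0\|\le2d^{1/2}$. For every $j$ we have $\|D_t^{(j)}\|^2\le4K$. Then (6) and (b) give
$$\|D_t^{(j)}\|^2\le C\alpha^{3/2}d\qquad(j\ge2). \tag{20}$$
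In the other direction, (18) and (b) give, for some $c_2\in(0,1/4]$,
$$M_{j+1}(t)\ge2c_2\sigma\sum_{s<t}M_j(s)^{1/2}-\ell.$$

Put $t_*=1+\lceil(\ell d)^{1/2}/c_2\rceil$. We claim that $M_j(t)\ge c_2^2\sigma^2(t-jt_*)_+^2$. For $j=1$, this follows from $M_1(t)\ge0.15t-\ell$. If it holds for $j$, then
$$M_{j+1}(t)\ge c_2^2\sigma^2(t-1-jt_*)_+^2-\ell.$$
The claim for $j+1$ follows because $c_2^2\sigma^2(t_*-1)^2\ge\ell$.

The hypotheses give $Jt_*\le K/4$ for large $d$. Therefore
$$\|D_t^{(J)}\|^2\ge c\alpha^2d\qquad(K/2\le t\le K). \tag{21}$$

*Step 4: the change of $H$ over one block.* In the same block, put $H_0=H(x_0)$ and $\omega_j=\max_t|H(X_t^{(j)})-H_0|$, so that $\omega_0=0$. Our range of $K$ ensures that $K\sigma+\ell K^{1/2}\le C\alpha^{5/2}d$. By (19) and (c),
$$\omega_j\le C\alpha\big(|H_0|+\omega_{j-1}+\omega_j+\max_t\|D_t^{(j)}\|^2\big)+C\alpha^{5/2}d .$$
For small $c_0$, induction gives $\omega_j\le C(\alpha|H_0|+\alpha^2d)$ for all $j$. Substituting this and (20) back gives
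$$\omega_j\le C(\alpha|H_0|+\alpha^{5/2}d)\qquad(j\ge2). \tag{22}$$

Let $\Lambda=\eta\alpha^2d$. Choose first $\eta$ and then $c_0$ small. Since $J\ge3$, (22) applies to both $J-1$ and $J$, and we obtain two facts.

- If $|H_0|\le\Lambda$, then by (19), (21) and (22) the drifts of $H(X^{(J)}_t)$ sum over the block to at least $c_3\alpha^2K$. The constant $c_3$ does not depend on $\eta$, so we may take $\eta\le c_3/2$.
- If $H_0>\Lambda$, the block ends with $H\ge\Lambda/2$. This follows from (22) when $\|x_0\|\le2d^{1/2}$, and from (a) otherwise.

*Step 5: conclusion.* Consider a run of consecutive blocks, covering $k$ steps, each of which starts with $|H|\le\Lambda$. By (c), along this run $H$ increases by at least
$$c_3\alpha^2k-\ell k^{1/2}\ge\frac{c_3\alpha^2k}2-\frac{\ell^2}{2c_3\alpha^2}\ge\frac{c_3\alpha^2k}2-\frac\Lambda4 ,$$
because $\alpha^4d\ge(\log d)^4$.

Since $\Lambda/d^{1/2}\to\infty$, Chebyshev's inequality gives $\pi(|H|\le\Lambda/8)\to1$. We may thus assume that $|H(Y_0)|\le\Lambda/8$. By induction, $H$ never falls below $-\Lambda/2$ at a block boundary.

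If $H$ exceeds $\Lambda$ at some boundary, it is at least $\Lambda/4$ at all later ones. If it never does, the whole trajectory is one run, and $n\ge d$ gives $H(Y_n)\ge c_3\alpha^2d/2-\Lambda/2\ge\Lambda/4$. Hence $\mathbb P\{H(Y_n)\ge\Lambda/4\}\to1$.

The sets $\{H\ge\Lambda/4\}$ and $\{H\le\Lambda/8\}$ are at distance at least $c\Lambda/d^{1/2}=c\eta K^2/d^{3/2}$. Both claims follow. $\square$

## Appendix B. Proof of Proposition 4

Here $\mathcal F_t$ is generated by $Y_0$ and all innovations before step $t$. By induction on $j$, both $X_t^{(j)}$ and $\min(L^{(j)},t)$ are $\mathcal F_t$-measurable. In particular $L^{(j)}+1$ is a stopping time. The first step of a window is never a mismatch, so $L^{(j+1)}>L^{(j)}$.

*Bias.* The decision at step $0$ is exact. For $t\ge1$, let $j$ be the first index with $L^{(j+1)}\ge t$; it is $\mathcal F_t$-measurable. Suppose that step $t$ belongs to the window of iteration $j$ and that a mismatch there would be tolerated. Then its final decision is $B(X_t^{(j)},W_t)$. Otherwise its final decision is $B(Y_t,W_t)$, because the step either is not a mismatch or opens the next window.

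The decision is therefore $B(X_t',W_t)$ for an $\mathcal F_t$-measurable point $X_t'$. It is wrong with conditional probability $p_t=\int|a_{X_t'}-a_{Y_t}|\,d\nu$. The tolerance rule gives $\sum_{t<n}\mathbb Ep_t\le rn$.

The vector $X'_t-Y_t$ combines the preceding $K$ innovations with coefficients in $\{0,\pm1\}$. By (F2) and Lemma 1, $\|\delta(X_t',Z_t)-\delta(Y_t,Z_t)\|_q\le Cq$. Truncating this variable at $C\log d$ in (5) gives
$$\mathbb E\,\mathcal I(a_{X_t'}\|a_{Y_t})\le C(\log d)\,\mathbb Ep_t+d^{-10}.$$
As in Step 5 of Section A.5, step $t$ contributes at most $C\kappa p_t^2+\mathcal I(a_{X_t'}\|a_{Y_t})$ to the relative entropy. Hence
$$\mathrm{KL}(\mathcal L(Y_n)\|\mathcal L(X_n))\le C\kappa rn\log d.$$
The Wasserstein bound follows from (2), (F4) and (F3). The additive terms are absorbed because $k\ge1$ implies $rn\ge c$.

*Number of iterations.* Put $l=L^{(j)}$, condition on $\mathcal F_{l+1}$, and suppose that $\|Z_l\|\le2$. For $l<s<l+K$, the vector $X_s^{(j+1)}-X_s^{(j)}$ combines $Z_l,\dots,Z_{s-1}$ with coefficients in $\{0,\pm1\}$. By (F2) and Lemma 1, step $s$ is a mismatch with probability at most $C\sigma(s-l)^{1/2}$.

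If the tolerance is first violated at a length in $(2^{i-1},2^i]$ not exceeding $k$, then the first $\min(2^i,k)$ steps contain more than $r2^{i-1}$ mismatches. By Markov's inequality, this has probability at most $C\sigma2^{i/2}/r$. Summing over $2^i<2k$ gives at most $C\sigma k^{1/2}/r$, which is below $1/2$ when $c_1$ is small.

So each iteration, with conditional probability at least $1/2$, either advances by at least $k$ steps or has $\|Z_l\|>2$. By Azuma's inequality, with probability at least $1-d^{-2}$, this happens at least $n/k$ times within $C(n/k+\log d)$ iterations. Since $\mathbb P(\max_{t<n}\|Z_t\|>2)\le ne^{-d/2}$, the claim follows. $\square$
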